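# The Limits of Index Policies for Minimizing the Uncertainty-of-Information of Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor polls $m$ out of $M$ finite-state Markov sources in each slot to minimize the long-term average uncertainty of information (UoI). Chen and Liew proposed the gain index policy for this problem and stated that it is asymptotically optimal as $M\to\infty$ with $K=M/m$ fixed. We disprove this statement and find the order of the guarantee that replaces it. For every integer $K\ge3$, there are identical sources with reliable channels on which the limiting UoI of the policy is at least $K-\varepsilon$ times the optimum. Conversely, the ratio never exceeds $3K-1$ with reliable channels, or $5K-2$ with unreliable ones. We then show that changing the index cannot restore asymptotic optimality. We construct a source such that, with $M=4m$ copies, every policy that serves the active, neutral and passive beliefs of the relaxed problem in that order loses a constant per source. If the channels have a small positive erasure probability, the same holds for every index policy, meaning a fixed function of the belief with uniformly random tie-breaking.

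## I. Introduction

A remote monitor needs fresh information, and what an update is worth depends on what it says. UoI [2] measures this by the entropy of a source's current state given the updates received. The content of an update also determines when the next one is wanted. For example, a late update may reveal a warning that a punctual one would have missed. The warning calls for another update, which delays other sources, whose late updates reveal more warnings. A scheduler can therefore sustain its own congestion, although it has no influence on the sources.

This paper studies what such feedback does to index policies. Chen and Liew [1] formulate UoI scheduling as a restless multi-armed bandit (RMAB) and round the optimal policy of its relaxation to obtain the gain index policy. Their Theorem 6 states that this policy is asymptotically optimal under the average cost criterion, with no stability assumption. We ask what the policy actually guarantees, and whether another index or another rounding would be asymptotically optimal.

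### A. Literature Review

The relaxation is due to Whittle [3]. Weber and Weiss [4] proved that the Whittle index policy is asymptotically optimal when its mean-field dynamics have a global attractor, and gave a counterexample without that condition. Verloop [5] extended the positive result to priority policies derived from a linear program. Numerical examples with limit cycles appear in [6], and [7] simulates a bandit on which a Lagrangian index earns almost no reward. Hong et al. designed policies that need no global attractor [7], [8]. They also proved an $\Omega(M^{-1/2})$ gap per arm to the relaxation for a class of locally unstable bandits [9].

These are the closest negative results, and the idea of an unstable mean-field fixed point comes from them. They do not decide the UoI problem, because they choose the costs and the two transition kernels freely. In UoI scheduling one matrix determines both kernels and the cost, and a free observation never hurts. For monitoring problems of this kind, Ornee et al. [10] prove asymptotic optimality of a gain index policy while assuming a uniform global attractor. We know of no earlier counterexample in the UoI model, and no earlier bound on the worst-case ratio of its gain index policy.

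### B. Main Results

All results concern the average cost criterion.

1. For arbitrary sources, the gain index policy is within a factor $5K-2$ of optimal, and within $3K-1$ if the channels are reliable (Theorem 1).
2. For every integer $K\ge3$, its ratio can be at least $K-\varepsilon$ as $M\to\infty$, with identical sources and reliable channels (Theorem 2). Hence [1, Theorem 6] is false, and the worst-case ratio is $\Theta(M/m)$.
3. For an explicit source and $K=4$, no rounding of the relaxed policy is asymptotically optimal. With slightly unreliable channels, no index policy is either (Theorem 3). Definition 1 specifies both classes.

The proof in [1] uses a bound, uniform in $M$, on how much one bandit can change the differential value function of the index policy. That bound is not established there. We make no claim about the discounted result [1, Theorem 5].

Section II states the problem and Section III collects tools. Sections IV and V contain the theorems, and Section VI concludes. Longer proofs are in the appendices.

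### C. Notations

Entropies are in bits, and $a^+=\max\{a,0\}$. The *average* of a random sequence $a_t$ is $\limsup_n \frac1n\sum_{t\le n}\mathbb E a_t$. The *frequency* of events $A_t$ is the average of their indicators. The symbol $o(1)$ refers to $M\to\infty$ with the source fixed.

## II. Problem Statement

### A. System Model

The model is that of [1]. The sources $S_i(t)$ are independent, finite, irreducible and aperiodic Markov chains. In each slot the monitor selects exactly $m$ of them, and we write $u_i(t)=1$ if source $i$ is selected. Each source has an independent erasure in each slot with probability $1-\rho_i<1$. A selected source delivers its current state unless it has an erasure.

For one source, let $\mathbf T_k^n$ be the law of the state $n$ slots after state $k$. Put $\mathbf T_k=\mathbf T_k^1$ and $\mathbf TX=\sum_kx_k\mathbf T_k$ for a distribution $X=(x_k)$, and let $\omega$ be the equilibrium distribution. The belief $X_i(t)$ is the law of $S_i(t)$ given the deliveries before slot $t$. It equals $\mathbf T_k^n$ when the last delivered state is $k$ and has age $n$. Initial beliefs are also of this form.

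The cost $G^\pi$ of a causal policy $\pi$ is the average of $\sum_iH(X_i(t))$. Its infimum is $G^{\rm opt}$.

### B. RMAB Formulation

With a service charge $\lambda\ge0$ per transmission, the Bellman equation of one source is

$$Z(X)+g(\lambda)=H(X)+Z(\mathbf TX)-(W(X)-\lambda)^+, \tag{1}$$

$$W(X)=\rho\Big[Z(\mathbf TX)-\sum_kx_kZ(\mathbf T_k)\Big]. \tag{2}$$

Throughout, $Z$ is any bounded concave solution on the probability simplex. Let $\lambda^a$ be any maximizer of $\sum_ig_i(\lambda)-m\lambda$, and let $G^{\rm rel}$ be the maximum. Unless another charge is specified, $W$ is computed at $\lambda^a$.

The *gain index policy* selects the $m$ largest values $W_i(X_i(t))$, with any tie-breaking. Its cost is $G^{\rm gain}$. A belief is *active*, *neutral* or *passive* according as $W$ is greater than, equal to or less than the charge.

**Definition 1.** A *rounding* is a policy that, in every slot, gives active sources priority over neutral ones and neutral sources priority over passive ones. Within each class it may use labels, time, history and randomness. For identical sources, an *index policy* is given by a real function $w$ of the belief that does not depend on $M$. It selects the $m$ largest values $w(X_i(t))$ and breaks ties uniformly at random.

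The gain index policy is a rounding. In an index policy, $w$ may be tailored to the source, to $\rho$ and to $K$.

## III. The Single Bandit Problem

### A. Properties of the Index

Let $I(X)=H(\mathbf TX)-\sum_kx_kH(\mathbf T_k)$. This is the mutual information between the current and next states when the current state has law $X$.

**Lemma 1.** *Equation (1) has a bounded concave solution. For any such solution, $W$ is concave, $\rho I(X)\le W(X)\le\lambda+H(X)$, and*

$$\frac{W(X)}{\rho}=I(X)+\psi(\mathbf TX)-\sum_kx_k\psi(\mathbf T_k),\qquad \psi=\min\{W,\lambda\}+\frac{1-\rho}{\rho}W. \tag{3}$$

*Proof:* See Appendix I. ∎

A *mistake* is to pass over an active source or to select a passive one. Its *regret* is $|W(X)-\lambda^a|$. Other actions have zero regret. The next lemma is a version of standard facts about the relaxation.

**Lemma 2.**

1. *For every policy, $G^\pi-G^{\rm rel}$ is the average total regret per slot.*
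2. *Let the sources be identical, and let $\pi_\lambda$ be the single-source policy that transmits exactly when $W\ge\lambda$, with $W$ computed at charge $\lambda$. Every limit point $\varphi$ of its mean transmission rate satisfies $(\varphi-1/K)(\lambda^a-\lambda)\ge0$. Its average regret is at most $|\lambda-\lambda^a|$.*
3. *If the sources are identical, $K$ is fixed and $\lambda^a>0$, then $G^{\rm opt}=G^{\rm rel}+o(M)$.*

*Proof:* See Appendix I. ∎

### B. Tools for the Constructions

Both examples have the following form. A *skeleton* chain runs through independent cycles with two coprime possible lengths. At times determined by the skeleton, the source generates independent uniform bit strings, with lengths proportional to a large integer $B$. The state consists of the skeleton and some recent strings, which we call *displayed*. On the support of its stationary law, this is a finite, irreducible and aperiodic chain.

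A string is *unread* if it was generated after the last delivery. For the belief $\omega$, all strings are unread. The number of skeleton states does not depend on $B$, so conditioning on the skeleton gives

$$\begin{aligned}H(X)&=\mathbb E[\text{length of unread strings displayed now}]+O(1),\\ I(X)&=\mathbb E[\text{length of unread strings displayed now and next}]+O(1),\end{aligned} \tag{4}$$

with errors independent of $B$.

The time average is taken before $M\to\infty$. It is therefore not enough to find a bad mean-field trajectory: the finite system must be shown to spend most of its time away from the good one. We compare the probabilities of entering and leaving a bad region, as in the theory of metastability [11].

**Lemma 3.** *Let $\tau$ and $b>0$ be independent of $M$. Suppose that, for each large $M$ and all large $t$,*

$$P\big(A_t,\text{ and no }A_s\text{ with }t+\tau<s\le t+\tau+e^{bM}\big)\ge e^{-bM/2}\big(P(A_t)-o(1)\big).$$

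*Then the frequency of $A_t$ is $o(1)$.*

*Proof:* The event on the left occurs at most $\tau+1$ times in any $\lfloor e^{bM}\rfloor$ consecutive slots. Average over $t$. ∎

## IV. The Worst Case of the Gain Index Policy

### A. Upper Bound

Let $h_i$ be the average UoI of source $i$ when it transmits in every slot, and let $h=\sum_ih_i$. Since $W\ge0$, we have $g_i(0)=h_i$. Thus $h\le G^{\rm rel}\le G^{\rm opt}$.

**Theorem 1.** *For arbitrary sources and success probabilities, and $K=M/m>1$,*

$$G^{\rm gain}\le G^{\rm rel}+(K-1)h+m\lambda^a. \tag{5}$$

*Consequently $G^{\rm gain}\le(5K-2)G^{\rm opt}$. If all $\rho_i=1$, then $G^{\rm gain}\le(3K-1)G^{\rm opt}$.*

*Proof:* Each selected source has regret at most $\lambda^a$. If $j$ is passed over and $i$ is selected, then Lemma 1 gives

$$(W_j-\lambda^a)^+\le(W_i-\lambda^a)^+\le H(X_i).$$

The regret in a slot is therefore at most $m\lambda^a+(K-1)\sum_iu_iH(X_i)$.

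Fix $i$ and condition on the erasures, the other sources and the policy's random bits. The sequence delivered by $i$ is a function of the sequence it would deliver by always transmitting. By the chain rule, the conditional entropies of these sequences over $n$ slots are $\rho_i\sum_{t\le n}\mathbb E[u_i(t)H(X_i(t))]$ and $\rho_inh_i+O(1)$. Hence the average of $u_iH(X_i)$ is at most $h_i$, and Lemma 2 gives (5).

It remains to bound $\lambda^a$. For a stationary source, $f(n)=H(S(n)\mid S(0))$ is subadditive. Suppose source $i$ transmits independently with probability $a$ in each slot. Its age is then geometric with parameter $a\rho_i$, which is the law of a sum of a geometric number, with mean $1/a$, of geometric variables with parameter $\rho_i$. So $g_i(\lambda)\le h_i/a+a\lambda$. Taking $a=1/(2K)$ yields

$$m\lambda^a\le4Kh-2G^{\rm rel}\le(4K-2)h.$$

With reliable channels, transmitting every $n$ slots gives $g_i(\lambda)\le(n+1)h_i/2+\lambda/n$. For an integer $n\in[2K-1,2K]$, this yields

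$$m\lambda^a\le\frac{n(n-1)}{2(n-K)}h\le(2K-1)h.$$

Substitute these bounds in (5). ∎

### B. Lower Bound

Fix an integer $K\ge3$ and small $q,\eta>0$, with $q\le K^{-2}$. For $1\le j\le K-2$, put

$$q_j=\frac{2q(K-1-j)}{(K-1)(K-2)}.$$

These numbers decrease strictly and sum to $q$.

**Definition 2 (Alarm source).** In each cycle, a clock visits positions $0,\dots,K-1$ and then, with probability $\eta$, an extra position $K$.

- At position $0$, a *record* of $B$ bits is generated.
- Independently of the clock, an *alarm* starts at position $j$ with probability $q_j$, and does not start with probability $1-q$. Once started, it stays on through position $K-1$.
- If the alarm is on at position $K-1$, a *report* of $2B$ bits is generated.

The state at time $t$ displays the clock over $[t-8K,t+8K]$, the current alarm bit, the records generated in $[t-8K,t]$, and the reports generated at $t-1$ and $t$.

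Call a source *clean* if it has no unread record, and *waiting* if it has exactly one. Call it *urgent* if it has at least two, or if it is at position $K-1$ and the monitor knows that its alarm is on.

**Lemma 4.** *Take $M=Km$ alarm sources with $\rho=1$. Then $\lambda^a/B\to2q$ as $B\to\infty$. For large $B$ and after an initial transient, the gain index policy obeys the strict priorities*

$$\text{urgent}\succ\text{waiting at }K-1\succ\cdots\succ\text{waiting at }0\succ\text{all others}.$$

*Proof:* See Appendix II. ∎

**Theorem 2.** *For every integer $K\ge3$ and every $\varepsilon>0$, the parameters of the alarm source can be fixed so that, with $M=Km$ copies and reliable channels,*

$$\liminf_{m\to\infty}\ G^{\rm gain}/G^{\rm opt}\ge K-\varepsilon.$$

*This holds for every optimal multiplier and every tie-breaking rule.*

*Proof:* The full proof is in Appendix II, and the mechanism is as follows. Records arrive at a rate just below $m$, so almost all can be read at once. A sample taken at position $0$ never reveals an alarm. A late sample may reveal one, and the policy then spends a second sample on the report. A small backlog thus grows until nearly every record waits $K-1$ slots. For small $\eta$, starting such a backlog is exponentially more likely than clearing it. ∎

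With reliable channels and integer $K$, subadditivity shows that round robin costs at most $(K+1)h/2$. On the alarm source, the gain index policy is therefore worse than round robin by a factor of nearly $2K/(K+1)$ or more. Since $m\lambda^a/h$ is about $2q$, the example also shows that (5) is asymptotically sharp.

## V. Failure of Every Rounding and Every Index

The alarm source exploits the way in which the gain index orders the active beliefs. The next source defeats every order.

### A. The Source

**Definition 3 (Two-track source).** At position $0$, a fair coin makes the cycle *short*, with positions $0,\dots,4$, or *long*, with positions $0,\dots,7$. At position $3$ of a long cycle, an independent coin makes the cycle *rich* with probability $3/5$. Strings are generated as follows.

| Position | Cycle | Length |
|---|---|---|
| 0 | any | $25B$ |
| 3 | short | $25B$ |
| 3 | long | $14B$ |
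| 4 and 6 | rich | $25B$ each |

The state displays the position, the coins tossed so far in the cycle, and the strings generated in the current and previous slots.

Take $M=4m$ copies with a common $\rho$, and count sources in units of $\mu=M/52$. Then $m=13\mu$. The mean cycle length is $13/2$. In equilibrium, $8\mu$ sources are expected at position $0$, and $4\mu$ at position $3$ of each type of cycle.

A belief is *regular* if the last delivery was in the current cycle, or if it was in the previous cycle and the current position is at most $3$. A regular belief determines the position. Let $X^*$ be the belief at position $3$ of a cycle known to be long. This is a single belief, because no earlier string is displayed there.

**Lemma 5.** *Fix a large $B$. There is an $L$ such that the following hold for all $\rho$ sufficiently close to $1$, including $\rho=1$.*

1. *We have $\lambda^a>0$, and $X^*$ is neutral.*
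2. *The active regular beliefs are those at position $0$, those at position $3$ other than $X^*$, and those at positions $4$ and $6$ of a cycle known to be rich. All remaining regular beliefs other than $X^*$ are passive.*
3. *Every belief of age at least $L$ is active.*

*Every mistake at a belief in item 2 or 3 has regret at least $B/4$.*

*Proof:* See Appendix III. ∎

### B. Instability of the Relaxed Solution

Let $v(t)\mu$ be the number of selected sources at position $3$ of a long cycle in slot $t$. Let $z(t)\mu$ be the number of these that are rich. Without mistakes or erasures, a count of the channels gives

$$v(t)\approx1-z(t-1)-z(t-3),\qquad z(t)\approx\tfrac35v(t).$$

The fixed point is $(v,z)=(5/11,3/11)$. Both lags are odd and the total feedback is $6/5$, so an imbalance between even and odd slots grows.

Call slot $t$ *$\kappa$-balanced* if

- at least $3\mu$ sources have belief $X^*$,
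- between $\mu/3$ and $\mu/2$ of them are selected, and
- $|z(t)-3/11|\le\kappa$.

Put $L'=L+20$.

**Lemma 6.** *For every $\kappa>0$ there is a constant $C$ such that, for $\rho$ sufficiently close to $1$ and every policy $\pi$, the slots that are not $\kappa$-balanced have frequency at most $C(G^\pi-G^{\rm rel})/M+o(1)$.*

*Proof:* See Appendix III. ∎

Every rounding has the following property.

**(R)** If a source with belief $X^*$ is selected, then all active sources are selected. If a passive source is selected, then all sources with belief $X^*$ are selected.

**Lemma 7.** *There is a $\kappa>0$ such that, for $\rho$ sufficiently close to $1$, the event that slots $t-L',\dots,t$ are all $\kappa$-balanced has frequency $o(1)$, uniformly over policies satisfying (R).*

*Proof:* See Appendix III. The main step is that a source passed over at position $0$ is served three slots later. As a result, the policy's freedom within the active class gives it almost no control over $z$. ∎

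### C. Asymptotic Suboptimality

**Theorem 3.** *Fix a large $B$ and take $M=4m$ two-track sources. There is a $\rho_0<1$ with the following properties.*

1. *For each $\rho\in[\rho_0,1]$ there is a $c>0$ such that, for all large $M$, every rounding $\pi$ has $G^\pi\ge G^{\rm opt}+cM$.*
2. *For each $\rho\in[\rho_0,1)$, every index policy $w$ in the sense of Definition 1 has*
$$\liminf_{m\to\infty}\ (G^w-G^{\rm opt})/M>0.$$

*Proof:* Take $\kappa$ from Lemma 7, and choose $\rho_0$ so that Lemmas 5–7 apply. Under (R), unbalanced slots have frequency at least $1/(L'+1)-o(1)$. By Lemma 6, $(G^\pi-G^{\rm rel})/M$ is bounded away from zero. Item 3 of Lemma 2 now proves statement 1 for every policy satisfying (R).

For statement 2, suppose that $(G^w-G^{\rm opt})/M\to0$ along a subsequence. Along it, the average regret is $o(M)$ and almost all slots are balanced. Here "almost all" allows exceptions of frequency $o(1)$.

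We claim that every belief $X=\mathbf T_k^n$ is held by at least $c_XM$ sources in almost all slots, for some $c_X>0$. Consider the sources that have erasures in slots $s-L,\dots,s-1$ and $s+1,\dots,s+n-1$, no erasure in slot $s$, and state $k$ in slot $s$. This set does not depend on the policy. For large $s$, its proportion concentrates at

$$(1-\rho)^{L+n-1}\rho\,\omega_k>0.$$

Each member has age at least $L$ in slot $s$. So it either incurs regret at least $B/4$ in that slot or has belief $X$ in slot $s+n$. Markov's inequality proves the claim.

In a balanced slot, the selected fraction of the sources with belief $X^*$ lies in $[1/156,1/6]$. Hence $w(X^*)$ is the cutoff value. Under uniform tie-breaking, two tied groups of size proportional to $M$ are selected in the same proportion up to $o(1)$, with probability $1-o(1)$.

If some active $X$ had $w(X)\le w(X^*)$, a constant fraction of its holders would be passed over in almost all slots. If some passive $X$ had $w(X)\ge w(X^*)$, a constant fraction of its holders would be selected. Either case gives regret proportional to $M$. Thus $w$ ranks all active beliefs strictly above $X^*$ and all passive beliefs strictly below it. The policy then satisfies (R), which contradicts the first paragraph. ∎

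### D. Discussion

The loss in Theorem 3 comes from the priority rule, since the relaxation is asymptotically tight. The near-optimal policy in Appendix I decides the requests of each source independently, in the spirit of [7], [8]. A rounding instead gives the neutral sources whatever capacity is left, and that feedback is unstable.

Statement 2 uses erasures to make every belief occur with positive frequency. It does not cover $\rho=1$, or indices that depend on $M$, on labels or on longer histories. Both examples have large state spaces, although these do not grow with $M$. We have not estimated the constants in Theorem 3.

## VI. Conclusion

For average UoI, the worst-case ratio of the gain index policy is of order $M/m$, even when the number of sources tends to infinity. With reliable channels and integer $K\ge3$, it lies between $K$ and $3K-1$. Neither another rounding nor another fixed index of the belief is asymptotically optimal on all instances. The exact constant, and the smallest number of source states for which these failures occur, remain open.

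## Appendix I

### A. Proof of Lemma 1

Let $V$ be the optimal value function with discount factor $\beta<1$. It is concave on the simplex [1, Lemma 1]. Put $a_k=V(\mathbf T_k)$. Since $V(\mathbf TX)\ge\sum_kx_ka_k$, the discounted Bellman equation gives

$$V(X)=H(X)+\beta\rho\sum_kx_ka_k+\beta(1-\rho)V(\mathbf TX)+e(X),\qquad0\le e\le\lambda.$$

For a mixture $X=\sum_jp_jX_j$, we have $H(X)-\sum_jp_jH(X_j)\le H(p)$. Iterating the preceding equation therefore yields

$$0\le V(X)-\sum_jp_jV(X_j)\le(H(p)+\lambda)/\rho. \tag{6}$$

Applying (6) to $\mathbf TX=\sum_kx_k\mathbf T_k$ shows that $V(X)=\beta\sum_kx_ka_k+O(1)$, uniformly in $\beta$. In particular, $a=\beta\mathbf Pa+O(1)$, where $\mathbf P$ is the transition matrix. The powers of $\mathbf P$ converge geometrically to a matrix with equal rows, so $\max_ka_k-\min_ka_k$ is uniformly bounded. Hence $V-V(\mathbf T_1)$ and $(1-\beta)V(\mathbf T_1)$ are uniformly bounded. Any pointwise cluster point as $\beta\uparrow1$ is a bounded concave solution of (1).

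The derivation of (6) also applies, with $\beta=1$, to any such solution. It gives $W\le H+\lambda$. Next, (1) can be written as

$$Z(X)+g=H(X)+\sum_kx_kZ(\mathbf T_k)+\psi(X).$$

Substituting this in (2) gives (3), because the linear term cancels. Finally, $W$ is concave by (2). So $\psi$ is concave, and (3) gives $W\ge\rho I$. ∎

### B. Proof of Lemma 2

If $X'$ is the next belief under action $u$, then $\mathbb EZ(X')=Z(\mathbf TX)-uW(X)$. Thus (1) gives

$$H(X)+\lambda u=g(\lambda)+Z(X)-\mathbb EZ(X')+\big[(W(X)-\lambda)^+-u(W(X)-\lambda)\big].$$

At $\lambda^a$, the bracket is the regret. Summing over sources and slots proves item 1.

The policy $\pi_\lambda$ costs $g(\lambda)$ at charge $\lambda$. Along a subsequence with transmission rate $\varphi$, its regret is therefore $g(\lambda)+\varphi(\lambda^a-\lambda)-g(\lambda^a)$. This is nonnegative. By the optimality of $\lambda^a$, it is at most $(\varphi-1/K)(\lambda^a-\lambda)$. This proves item 2.

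For item 3, fix a small $\theta>0$. Randomize among $\pi_{\lambda^a-\theta}$, $\pi_{\lambda^a+\theta}$ and, with probability $\theta$, silence. By item 2, for large $n$ this gives an $n$-slot rule started from $\omega$ whose mean rate is strictly below $1/K$ and whose mean UoI is at most $G^{\rm rel}/M+O(\theta)$.

Let each source repeat this rule in blocks of $n$ slots, ignoring earlier blocks. Spread the block offsets evenly over the sources. Without a channel limit, different sources make independent requests. For large $t$, the expected total is below $m$ by a constant multiple of $M$, so it exceeds $m$ with probability $o(1)$.

In the real system, grant up to $m$ requests and fill spare channels arbitrarily. The rule ignores these extra samples, and a refused source makes no more requests in its block. Let $Y$ comprise a source's coins and deliveries so far in its current unconstrained block, and let $\mathcal F$ be the real monitor's history. The variable $Y$ has a bounded number of values and can be recovered from $\mathcal F$ with probability $1-o(1)$. Fano's inequality gives

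$$H(S(t)\mid\mathcal F)\le H(S(t)\mid Y)+o(1).$$

Hence $G^{\rm opt}/M\le G^{\rm rel}/M+O(\theta)+o(1)$. Let $\theta\to0$. ∎

## Appendix II

### A. Proof of Lemma 4

Write $\lambda=\ell B$ with $\ell<1/2$. First consider ages at most $5K+3$, for which the monitor knows the clock through the start of the next cycle.

A belief with an unread record has $W\ge I>\lambda$, so $\psi=\lambda$ there. This includes every belief at position $0$. We can therefore run (3) backward from the next position $0$ in at most $K+1$ steps. The values of $W/B$ below are computed from (4) at $\ell=2q$. They are correct up to $O(|\ell-2q|+1/B)$, with constants depending only on $K$.

For a clean source at position $K$, the value is $0$. If its alarm is known to be on, the value is $2$ at position $K-1$ and $0$ earlier. Now suppose the alarm was last seen off at position $i$, and let $a_{ij}=P(\text{on at }j\mid\text{off at }i)\le q$. The value is

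$$2a_{i,K-2}\ \text{ at position }K-1,\qquad(2-2q)a_{ij}\ \text{ at position }j\le K-2. \tag{7}$$

Indeed, at position $K-2$, (3) gives $2a_{i,K-2}-\ell a_{i,K-2}$. The earlier positions follow from $a_{i,j+1}-(1-a_{ij})a_{j,j+1}=a_{ij}$.

For a waiting source, nothing is known about the current alarm. Equations (3) and (7) give the following values.

| Position | $W/B$ |
|---|---|
| $j\le K-3$ | $1+2q-(2-2q)q_{j+1}$ |
| $K-2$ | $1+2q-2q^2$ |
| $K-1$ | $1+2q$, or $1+4q$ if position $K$ follows |
| $K$ | $1$ |

Since $q\le K^{-2}$, we have $(2-2q)q_{K-2}>2q^2$. So the values increase strictly over positions $0,\dots,K-1$, where they lie strictly between $1$ and $2$. Urgent sources have value at least $2$.

To locate $\lambda^a$, take $\theta$ much smaller than $q^2$ and then $B$ large. By (7), at $\ell=2q+\theta$ the policy $\pi_\lambda$ transmits only at position $0$. Its rate is $1/(K+\eta)<1/K$. At $\ell=2q-\theta$, it transmits at positions $0$ and $K-1$, with rate $2/(K+\eta)>1/K$. Lemma 2 gives $|\lambda^a/B-2q|\le\theta$. This proves the limit, and the priorities for ages at most $5K+3$.

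It remains to bound the ages. By (3) and (4), age at most $K$ implies $W\le I+\lambda\le3.5B+O(1)$. Age at least $4(K+1)$ implies $W\ge4B-O(1)$. Suppose a source of the latter kind is passed over for $K$ consecutive slots. Then only sources of age greater than $K$ are selected in those slots, so none is selected twice. This requires $Km=M$ other sources, which is impossible. Hence all ages are eventually at most $5K+3$. ∎

### B. Proof of Theorem 2

We choose $\epsilon,q,\kappa,\eta,B$ in this order, with $\epsilon<1/10$ and $q$ much smaller than $\epsilon$. Constants in $O(\cdot)$ depend only on $K$. Define the following counts.

- $n_j(t)$ is the number of sources at position $j$.
- $Q(t)$ is the number with an unread record after slot $t$.
- $D(t)$ is the number that generate a record at $t$ while an earlier one is unread.
- $J(t)$ is the number of clean sources selected.
- $F(t)$ is the number of waiting sources selected at positions $1,\dots,K-2$.

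Then

$$Q(t)=Q(t-1)+n_0(t)-D(t)-m+J(t). \tag{8}$$

For $\delta\le q$, call slot $t$ *$\delta$-typical* if

- (a) $|n_j(t)-m|\le qM$ for all $j<K$, and at most $2qM$ alarms are on;
- (b) $n_K(t)\le\delta M$;
- (c) at least $q_1F(t)-\delta M$ of the sources counted in $F(t)$ have their alarm on.

In Steps 1–3, assume that slots $t-6K,\dots,t+K$ are $\delta$-typical.

*Step 1: Urgent sources are few.* Let $t-4K\le s\le t+K$. A source counted in $D(s)$ was passed over throughout its previous cycle. At most $qM$ such cycles had length $K+1$.

Suppose one had length $K$. For $0\le j<K$, Lemma 4 shows that every source selected in slot $s-K+j$ was urgent or waiting at a position at least $j$. A source already selected in this window has age at most $j$. It has at most one unread record, and if it has one, its position is below $j$. It can therefore be selected again only because of an alarm. So at most $2KqM$ of the $M$ selections in the window are repeats, and at most $2KqM$ sources are never selected in it. In all cases, $D(s)\le(2K+1)qM$.

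The number $U(s)$ of urgent sources satisfies

$$U(s)\le(U(s-1)-m)^++D(s)+2qM.$$

The last two terms total at most $m/2$. Hence $U(s)=O(qM)$ for $t-1\le s\le t+K$, and all urgent sources are selected in these slots. By (8), $Q$ falls by at most $O(qM)$ per slot.

*Step 2: A backlog produces late samples.* Suppose a waiting source at position $j\le K-1$ is passed over in slot $s\ge t-1$. Every source at a lower position began its cycle later. Unless it was then counted in $D$, it has had lower priority ever since. Thus

$$\text{at least }jm-O(qM)\text{ sources at positions below }j\text{ are unread after slot }s. \tag{9}$$

Call a slot *low* if $Q\le(K-1-\epsilon)m$ after it. If $t$ is low, then (9) and Step 1 show that no source at position $K-1$ was left unread in slot $t-1$ or $t$. Hence $D(t+1)=0$, and the $Q(t)$ unread sources are waiting at positions $1,\dots,K-1$ in slot $t+1$.

Let $n$ of them be at position $K-1$. If $n>0$, apply (9) with $j=K-2$. At least $(K-2)m-O(qM)$ are then at positions $1,\dots,K-2$, and $n\le(1-\epsilon)m+O(qM)$. Whether or not $n>0$, at least $\epsilon m/2$ channels remain after these $n$ sources and the urgent ones are served. Therefore

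$$F(t+1)\ge\min\{Q(t),\epsilon m/2\}.$$

*Step 3: Late samples enlarge the backlog.* Each alarm discovered by these samples causes the selection of a clean urgent source by slot $t+K-1$. Also, a source visits position $0$ in any $K$ consecutive slots unless it visits position $K$ in them. Hence

$$\sum_{s=t+1}^{t+K}J(s)\ge q_1F(t+1)-\delta M,\qquad\sum_{s=t+1}^{t+K}n_0(s)\ge M-K\delta M.$$

If $t,\dots,t+K-1$ are all low, then $D$ vanishes on $t+1,\dots,t+K$, and we sum (8). Otherwise Step 1 gives $Q(t+K)\ge\Lambda:=(K-1-2\epsilon)m$. In both cases,

$$Q(t+K)\ge\min\Big\{\Lambda,\ Q(t)+q_1\min\{Q(t),\epsilon m/2\}-(K+1)\delta M\Big\}. \tag{10}$$

*Step 4: The backlog is almost always large.* Let $A_t=\{Q(t)<(K-1-3\epsilon)m\}$ and $\delta_0=q_1\epsilon/(2K(K+1))$. By (10) and Step 1, once $Q\ge\Lambda$, no $A_s$ occurs while the slots remain $\delta_0$-typical.

Given all clocks and the monitor's past, the alarms in (c) are independent, and each is on with probability at least $q_1$. Conditions (a) and (b) count independent sources. By Hoeffding's inequality, a slot with large $t$ fails to be $\delta_0$-typical with probability $O(e^{-2bM})$. Here $b>0$ can be chosen independently of $\eta\le\delta_0/2$.

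Let $\kappa\le\epsilon/(2K)$, $\delta_1=q_1\kappa/(2(K+1))$ and $\eta\le\kappa$. Choose $\tau_0>7K$ so large that, given the whole history through $t$, each clock is at position $0$ at time $t_1=t+\tau_0$ with probability at least $1/K-\kappa$. By Stirling's formula, the event

$$n_0(t_1)\ge m+\kappa M$$

has conditional probability at least $e^{-O(\kappa^2)M}$ for large $M$. Fix $\kappa$ so that this is at least $2e^{-bM/2}$. On this event, $Q(t_1)\ge\kappa M$.

If the slots from $t_1-6K$ onward are $\delta_1$-typical, (10) raises $Q$ by at least $q_1\kappa M/2$ every $K$ slots until it reaches $\Lambda$. This takes at most $\tau_1=K\lceil2/(q_1\kappa)\rceil$ slots. Given the history through $t$ and all clocks, (c) holds with tolerance $\delta_1$ throughout this window with probability $1-o(1)$. Condition (b) fails in a slot with unconditional probability at most $2^M\eta^{\delta_1M}$. Fix $\eta$ so that this is at most $e^{-2bM}$.

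A union bound over the following $e^{bM}$ slots now gives, with $\tau=\tau_0+\tau_1$,

$$P\big(A_t,\text{ and no }A_s\text{ with }t+\tau<s\le t+\tau+e^{bM}\big)\ge e^{-bM/2}P(A_t)-O(e^{-bM}).$$

By Lemma 3, $A_t$ has frequency $o(1)$. At least $Q(t-1)+n_0(t)$ unread records are displayed in slot $t$. Therefore

$$G^{\rm gain}\ge Bm\Big(K-1-3\epsilon+\frac K{K+\eta}-o(1)\Big). \tag{11}$$

*Step 5: A better policy.* After one round robin, always select the sources with the oldest unread records, and fill spare channels arbitrarily. No source is selected twice while an earlier record waits, so every record is read within $K-1$ slots. Ages are then at most $2K+1$, and the monitor knows the clocks needed to run this policy.

Under it, $Q(t)\le(Q(t-1)+n_0(t)-m)^+$ and $Q\le M$. The count $n_0(t)$ concentrates at $M/(K+\eta)<m$. Hence $Q(t)=0$ with probability $1-o(1)$ for large $t$. A report occurs in a cycle with probability $q$ and is displayed twice. By (4),

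$$G^{\rm opt}\le Bm\big(1+4q+O(1/B)+o(1)\big).$$

Divide (11) by this bound. The quotient is at least $K-\varepsilon$ in the limit when $\epsilon,q,\eta$ and $1/B$ are small enough. ∎

## Appendix III

### A. Proof of Lemma 5

Write $\lambda=\ell B$ with $\ell\in[19.5,20.5]$. By Lemma 1, $W=O(B)$. So (3) differs from its form for $\rho=1$ by $O((1-\rho)B)$. At position $0$, we have $W\ge\rho I>\lambda$. Running (3) backward with (4) gives the following values of $W/B$ for regular beliefs, up to $O(1/B+1-\rho)$.

| Position | Value of $W/B$ |
|---|---|
| last of a cycle | $0$ |
| 6 | $25$ if known rich; $0$ if known not rich; $15$ otherwise |
| 5 | $0$ if richness is known; $15-0.6\ell$ otherwise |
| 4 of a long cycle | $25$ if known rich; $0$ if known not rich; $30-0.6\ell$ otherwise |
| 3, known short | $25$ |
| 3, known long ($X^*$) | $14+(30-0.6\ell)-0.6\ell=44-1.2\ell$ |
| 3, type unknown | at least $34.5-0.6\ell$, by concavity |
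| 1 and 2 | at most $0.55$ |
| 0 | at least $25$ |

Take $B$ large and $\rho$ close to $1$, so that the errors in $W/B$, $\psi/B$ and $I/B$ are below $0.1$. The table then proves item 2 and its regret bound at every charge in the interval.

At $X=\omega$, (3) reads $(W(\omega)-\lambda)^+=I(\omega)-\sum_k\omega_k\psi(\mathbf T_k)$. A cycle generates $59.5B$ bits on average. When the preceding state is known, only position $0$, position $3$ and the rich positions $4$ and $6$ contribute to $\psi$, apart from the errors. There are $2.6$ such positions per cycle on average. Hence

$$(W(\omega)-\lambda)^+\ge\Big(\tfrac2{13}(59.5-2.6\ell)-0.2\Big)B\ge0.7B.$$

Choose $L$ so that $\mathbf T_k^n\ge0.99\,\omega$ coordinatewise for all $k$ and all $n\ge L$. Since $W$ is concave and nonnegative, $W(\mathbf T_k^n)\ge0.99W(\omega)\ge\lambda+B/4$. This proves item 3 at every charge in the interval.

Call a *fault* either an erasure or a wrong action at a belief in item 2 or 3. Consider a source with no fault in $[t-L',t]$. By item 3, it delivers in $[t-L',t-20]$. By item 2, it then delivers at every position $0$ and stays regular. We obtain the following description.

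**(S)** In its current cycle, such a source is selected at position $0$, at position $3$ if the cycle is short, and possibly at position $3$ if it is long. It is selected at positions $4$ and $6$ if it was found rich at position $3$. It is selected at no other position.

For $\lambda$ in the interval, the only faults of $\pi_\lambda$ are erasures. By (S), its rate is within $O(L'(1-\rho))$ of $20.8/52$ if it transmits at $X^*$, and of $12/52$ if it does not. These numbers lie on opposite sides of $1/K=13/52$. In both cases it visits $X^*$ with frequency at least $3/52$.

By the table, $\pi_\lambda$ transmits at $X^*$ for $\ell=19.9$ and does not for $\ell=20.1$. Lemma 2 gives $\lambda^a/B\in[19.9,20.1]$. It also shows that, within the interval, $\pi_\lambda$ transmits at $X^*$ for $\lambda<\lambda^a$ and does not for $\lambda>\lambda^a$. The regret of $\pi_\lambda$ tends to zero as $\lambda\to\lambda^a$ from either side. Both actions at $X^*$ therefore have zero regret, which proves item 1. ∎

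### B. Proof of Lemma 6

In the rest of this appendix, constants in $O(\cdot)$ are absolute. Call slot $t$ *$\delta$-typical* if

- (a) the numbers of sources at position $0$, short position $3$ and long position $3$ are within $\delta\mu$ of $8\mu$, $4\mu$ and $4\mu$;
- (b) at most $\delta\mu$ sources have an erasure in $[t-L',t]$;
- (c) $|z(t)-0.6v(t)|\le\delta$.

The richness coins tossed in slot $t$ are independent of all positions, all erasures and the selection in that slot. Suppose $(L'+1)(1-\rho)\le\delta/104$. By Hoeffding's inequality, a slot with large $t$ then fails to be $\delta$-typical with probability exponentially small in $M$. The exponent depends only on $\delta$.

Suppose slot $s$ is $\delta$-typical and at most $2\delta\mu$ sources have a fault in $[s-L',s]$. By (S), $(4+O(\delta))\mu$ sources have belief $X^*$, and $(v(s)+O(\delta))\mu$ of them are selected. Counting the channels gives

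$$13=8+4+v(s)+z(s-1)+z(s-3)+O(\delta).$$

With $e(s)=z(s)-3/11$, this becomes

$$e(s)+0.6e(s-1)+0.6e(s-3)=O(\delta). \tag{12}$$

For $\zeta=e^{\mathrm i\phi}$, the number $\zeta+\zeta^3=2e^{2\mathrm i\phi}\cos\phi$ is real only when it equals $0$ or $\pm2$. So $1+0.6\zeta+0.6\zeta^3$ has no zero on the unit circle, and its reciprocal has an absolutely summable Laurent series there. Extend the bounded sequence $e$ by zero to nonpositive times, and convolve the left side of (12) with this series. If (12) holds for $|s-t|\le n$, then $|e(t)|$ is at most $O(\delta)$ plus a term that vanishes as $n\to\infty$. For suitable $\delta$ and $n$, depending on $\kappa$, slot $t$ is therefore $\kappa$-balanced.

An unbalanced slot thus lies within distance $n$ of an atypical slot, or within distance $n+L'$ of more than $\delta\mu$ mistakes, each with regret at least $B/4$. The first event has frequency $o(1)$. By Markov's inequality and Lemma 2, the second has frequency at most $C(G^\pi-G^{\rm rel})/M$. ∎

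### C. Proof of Lemma 7

Let $\delta_0$ be a small absolute constant and let $\kappa\le\delta_0$. Let $A_t$ be the event in the lemma. Put $a(t)=1-z(t-1)-z(t-3)$.

*Step 1: The dynamics under (R).* Suppose that $A_{t_0}$ occurs, that slots $t_0+1,\dots,t-1$ are $\delta_0$-typical, and that slot $t>t_0$ satisfies (a) and (b) with tolerance $\delta\le\delta_0$. Call a slot *complete* if every active source is selected in it. We prove three statements by induction on $t$:

- (i) slot $t$ or slot $t-3$ is complete;
- (ii) no passive source is selected in slot $t$;
- (iii) $v(t)=a(t)^++O(\delta)$.

By (R), balanced slots are complete and satisfy (ii). By balance, or by (iii) and (c), all earlier slots under consideration have $z\le0.6+O(\delta_0)$.

Consider a source with no erasure in $[t-L',t]$. It delivers in $[t-L',t-17]$. Otherwise it would have age at least $L$ in slots $t-20$ and $t-17$, one of which is complete. In each later cycle, it is active at position $0$ and, if still unobserved, at position $3$. By (i) for earlier slots, it remains regular through slot $t$. By (ii), it is known to be rich at position $4$ or $6$ exactly when it was selected and found rich at position $3$.

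Let $f(t)\mu$ be the number of these erasure-free sources that are at long position $3$ and were passed over in slot $t-3$. In units of $\mu$, slot $t$ then has

$$13-a(t)+f(t)+O(\delta)\ \text{ active sources},\qquad4-f(t)+O(\delta)\ \text{ sources with belief }X^*. \tag{13}$$

All other sources, apart from $O(\delta)\mu$, are passive.

If slot $t-3$ is complete, then $f(t)=0$. Suppose it is not. Then $t-3>t_0$, and slot $t-6$ is complete, so $f(t-3)=0$. By (R), no source with belief $X^*$ was selected in slot $t-3$. Thus $z(t-3)=O(\delta_0)$, and

$$a(t)\ge0.4-O(\delta_0).$$

By (ii), all but $O(\delta_0)\mu$ channels in slot $t-3$ went to active sources. Applying (13) to that slot bounds the number passed over:

$$f(t)\le-a(t-3)+O(\delta_0)\le0.2+O(\delta_0).$$

So in this case $f(t)\le a(t)-0.1$.

In both cases, some source has belief $X^*$. Such sources and the active ones together number at least $(16-O(\delta))\mu>m$. Property (R) gives (ii).

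If a source with belief $X^*$ is selected, slot $t$ is complete, and (13) gives $v(t)=a(t)+O(\delta)$. If none is selected, (ii) and (13) give $a(t)\le f(t)+O(\delta)$. This is possible only when slot $t-3$ is complete. Then $f(t)=0$, $v(t)=O(\delta)$ and $a(t)\le O(\delta)$. In either case (i) and (iii) hold. The error in (iii) comes only from (a) and (b) in slot $t$, so it does not accumulate.

*Step 2: An imbalance grows and persists.* Let $y(t)=(-1)^t(z(t)-3/11)$. If slot $t$ also satisfies (c) with tolerance $\delta$, then $z(t)=0.6a(t)^++O(\delta)$. Considering even and odd $t$ separately gives

$$y(t)\ge\min\Big\{\tfrac3{11},\ 0.6\big(y(t-1)+y(t-3)\big)\Big\}-C_0\delta \tag{14}$$

for an absolute constant $C_0\ge1$. Reduce $\delta_0$ so that $C_0\delta_0\le1/50$.

Suppose $y\ge\theta$ in three consecutive slots, where $0<\theta\le1/4$. By (14), $y\ge\min\{1/4,1.1\theta\}$ afterwards, for as long as the slots are $\delta$-typical with $C_0\delta\le\theta/10$. In particular, once $y\ge1/4$ in three consecutive slots, it stays there while the slots are $\delta_0$-typical. No such slot is balanced.

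*Step 3: Entering is more likely than leaving.* For $\rho$ close to $1$ and large $t$, a slot fails to be $\delta_0$-typical with probability $O(e^{-2bM})$, where $b>0$ is absolute.

Put $\delta_1=\kappa/(10C_0)$ and $\tau=3+3\lceil\log_{1.1}(1/(4\kappa))\rceil$. Let $E_t$ be the event that (a) and (b) hold with tolerance $\delta_1$ in slots $t+1,\dots,t+\tau$. Condition on the history through $t$ and on all positions and erasures, and suppose that $A_t\cap E_t$ occurs.

We ask that $y(s)\in[\kappa,2\kappa]$ successively for $s=t+1,t+2,t+3$. At each of these steps, (iii) gives $v(s)=5/11+O(\kappa)$, and $z(s)\mu$ is binomial with $v(s)\mu$ trials and success probability $0.6$. The required deviation from its mean is $O(\kappa)\mu$. By Stirling's formula, all three requirements hold with probability at least $e^{-O(\kappa^2)M}$ for large $M$. These three slots are then $O(\kappa)$-typical. Fix $\kappa$ so small that they are $\delta_0$-typical and the probability is at least $2e^{-bM/2}$.

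The remaining slots up to $t+\tau$ satisfy (c) with tolerance $\delta_1$ with conditional probability $1-o(1)$. By Step 2, $y\ge1/4$ then holds in the last three of them. Finally, take $\rho$ so close to $1$ that $P(E_t)=1-o(1)$ for large $t$. A union bound over the next $e^{bM}$ slots gives

$$P\big(A_t,\text{ and no }A_s\text{ with }t+\tau<s\le t+\tau+e^{bM}\big)\ge e^{-bM/2}\big(P(A_t)-o(1)\big)-O(e^{-bM}).$$

None of these estimates depends on the policy. Lemma 3 completes the proof. ∎
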